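# Optimal widths for density estimation with expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify representation applies $m$ random projections to a unit vector in $\mathbb R^d$ and records which $k$ of them are largest. Sinha and Tosh (2026) showed that a linear function of this code estimates a $\beta$-Hölder density from $n$ samples at the minimax $\ell_\infty$ rate, for $\beta\le1$ and $m\asymp n$. Using the same code and the same firing counts, we attain the minimax rate for every $\beta>0$ with polynomially fewer units. Up to logarithms, it suffices to take $m=n^{(d-1)/(2\beta+d-1)}$ for $\beta\le1$ and $m=n^{(1-1/d)(1-1/(2\beta+d-1))}$ for $\beta\ge1$. For $d\ge4$, we prove that no linear readout can manage with a smaller exponent when the code is at least as sparse as theirs. For $\beta\le1$ and for $\beta\ge3d$, we also determine the optimal exponent over all sparsity levels.

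## 1 Introduction

In the olfactory system of the fruit fly, a low-dimensional signal is spread over a much larger population of neurons, few of which respond to any one odor (Turner et al., 2008). Expand-and-sparsify representations model this circuit by a random linear map into $\mathbb R^m$, followed by a competition that leaves $k$ units active (Dasgupta and Tosh, 2020).

Sinha and Tosh (2026) proved that these representations support optimal density estimation. Their estimator counts how often each unit fires on the sample and uses the counts as the weights of a linear readout. Write $D=d-1$ for the dimension of the sphere, and set

$$
N=\Big\lceil (n/\log n)^{\frac1{2\beta+D}}\Big\rceil,\qquad 
\varepsilon_n=(\log n/n)^{\frac{\beta}{2\beta+D}}\asymp N^{-\beta}.
$$

Their Theorem 5.7 gives the minimax $\ell_\infty$ error $O(\varepsilon_n)$ when $m\asymp n$ and $k/m\asymp N^{-D}$. It assumes $|f(x)-f(x')|\le L\|x-x'\|^\beta$, which nonconstant densities can satisfy only for $\beta\le1$.

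This leaves two questions. Can a readout, which is piecewise constant, exploit higher smoothness? And how many units does it need?

We call a code *local* if $k/m=O(N^{-D})$, so that a unit responds on average to a region no larger than the optimal smoothing window. The codes of Sinha and Tosh are local. Define

$$
\gamma_{\rm loc}=\begin{cases}\dfrac{D}{2\beta+D},&\beta\le1,\\[2ex]
\Big(1-\dfrac1d\Big)\Big(1-\dfrac1{2\beta+D}\Big),&\beta\ge1,\end{cases}
\qquad\qquad
\gamma_{\rm all}=\Big(1-\frac1d\Big)\frac{2\beta}{2\beta+D}.
$$

The contributions of this paper are the following.

- **Every smoothness, with sublinear width.** For all $d\ge2$ and $\beta>0$, a linear readout of a local code, computed from the firing counts, has error $O(\varepsilon_n)$ with $m=\tilde O(n^{\gamma_{\rm loc}})$. The exponent $\gamma_{\rm loc}$ is always below $1-1/d$.
- **A matching lower bound.** For $d\ge4$, no linear readout of a local code attains this error with a smaller exponent, however its weights are chosen. For $\beta\le1$, this holds for all $d\ge2$ and without locality.
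- **Unrestricted sparsity.** For $d\ge4$ and $\beta\ge3d$, the optimal exponent over all $k$ is $\gamma_{\rm all}$. It is attained with a constant fraction of the units active.

The results for $\beta>1$ come from upper and lower bounds on the accuracy with which a readout can follow a smooth function. Both bounds involve the quantity

$$
\psi(m,k)=m^{-1/D}\,k^{-(D-1)/(2D)}=(k/m)^{1/D}\,k^{-d/(2D)} .
$$

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the estimator, and Section 5 states the upper and lower bounds. Section 6 gives a consequence for mode estimation, and Section 7 lists what remains open. Complete proofs are in the appendices.

## 2 Related work

**Density estimation.** Minimax rates on the sphere are attained at all orders of smoothness by needlet estimators (Baldi et al., 2009). Our question is what happens when the estimate must be linear in a random binary code. The first stage of our estimator uses the norming-set idea of Jetter et al. (1999).

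**Expand-and-sparsify representations.** Dasgupta and Tosh (2020) approximate Lipschitz functions to within $O(((k+\log m)/m)^{1/D})$. We use their argument for $\beta\le1$. Sinha (2024) treats classification, and Asghari et al. (2026) study learned expansions, mainly by experiment. The closest work is Sinha and Tosh (2026). Their lower bound concerns the sample size, whereas ours concerns the width.

**Approximation by fixed features.** The exponent $d/(2D)$ is familiar from spherical cap discrepancy and from approximation by threshold networks. We borrow stratified sampling from that literature (Beck, 1984; Makovoz, 1996). Caps of a single radius cause a difficulty at the zeros of Gegenbauer polynomials. Bilyk et al. (2023) and Brandolini et al. (2024) handle it by selecting the radius, and our admissible values of $k$ follow that idea.

For ReLU-power networks with fixed directions, Liu et al. (2025) prove upper bounds and Mao and Xu (2025) prove saturation. The latter argument bounds the high-frequency part of a network from below by its weights, as ours does. Its sharp form needs well-separated directions and units that do not interact, and both properties fail here. To do without separation, we adapt the matrix concentration argument used for Nyström approximation (Bach, 2013; Alaoui and Mahoney, 2015).

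## 3 Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\sigma$ and geodesic distance $\angle(x,y)$. Densities and $L^2$ norms refer to $\sigma$. The closed cap of radius $t$ about $x$ is $B(x,t)$, and its measure is $V(t)\asymp t^D$. The polynomials of degree at most $\nu$ on $\mathbb S$ form the space $\Pi_\nu$.

The norm $\|f\|_{C^\beta}$ is the least Hölder norm of an extension of $f$ to $\mathbb R^d$. It controls the derivatives up to order $s=\lceil\beta\rceil-1$ and the $(\beta-s)$-Hölder constants of those of order $s$. For $L>1$, the class $\Sigma(\beta,L)$ consists of the densities with $\|f\|_{C^\beta}\le L$. The sample $x_1,\dots,x_n$ is i.i.d. from $f$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,\beta,L$. We write $a\lessapprox b$ for $a\le Cb\log^Cm$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of logarithms. All statements are for sufficiently large $m$ and $n$.

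## 4 Expand-and-sparsify density estimation

Draw rows $\theta_1,\dots,\theta_m$ i.i.d. from $\sigma$, independently of the sample. Put $h_j(x)=1$ if $\theta_j\cdot x$ is among the $k$ largest projections of $x$, and $h_j(x)=0$ otherwise. Ties are broken arbitrarily. The active units are thus the $k$ rows nearest to $x$, and we write $R(x)$ for the distance to the $k$-th nearest row.

A *readout* is an element of $\mathcal R=\operatorname{span}\{h_1,\dots,h_m\}$. This space contains the constants, since $\sum_jh_j=k$. Let

$$
\mathcal E(f)=\min_{F\in\mathcal R}\|F-f\|_\infty .
$$

The normalized firing counts are $\bar h_j=n^{-1}\sum_ih_j(x_i)$. The estimator of Sinha and Tosh is $mk^{-2}\sum_j\bar h_jh_j$. Ours uses the same counts but converts them into weights differently.

Let $\eta=1/(8N)$ and fix a maximal $\eta$-separated set $\mathcal N\subset\mathbb S$. A *probe* at $z\in\mathcal N$ is a readout $\phi_z=\sum_jc_{zj}h_j$ such that

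$$
\mathbf 1_{B(z,\eta)}-V(\eta)/4\ \le\ \phi_z\ \le\ \mathbf 1_{B(z,3\eta)}+V(\eta)/4 .
$$

If $\sup_xR(x)\le\eta$, then $k^{-1}\sum_{j:\theta_j\in B(z,2\eta)}h_j$ is a probe. The estimator has three steps.

1. Before seeing the sample, choose a probe at each $z\in\mathcal N$. If this is impossible, output the constant $1$.
2. Choose $\hat P\in\Pi_N$ to minimize $\max_{z\in\mathcal N}\big|\int\phi_z\hat P\,d\sigma-\sum_jc_{zj}\bar h_j\big|$.
3. Output a readout $\hat f_n$ that minimizes $\|\hat f_n-\hat P\|_\infty$.

Evaluating $\hat f_n$ on a code amounts to adding $k$ stored weights.

## 5 Density estimation rates

We first separate statistical error from approximation error. We then bound the approximation error for smooth densities, and finally show that the resulting widths cannot be reduced.

### 5.1 General density estimation rates

**Lemma 5.1.** *Let $f\in\Sigma(\beta,L)$, and condition on rows for which all the probes exist. With probability at least $1-1/n$,*

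$$
\|\hat f_n-f\|_\infty\le C\varepsilon_n+\mathcal E(f).
$$

Every readout has error at least $\mathcal E(f)$, so the remaining task is to understand this quantity.

### 5.2 Smooth density estimation rates

For $d\ge3$, the sharp bound holds for *admissible* values of $k$. Admissibility is the explicit condition (4) in Appendix A.3, which involves only $d$, $m$ and $k$. We show there that for each $k_0\le m/4$, all but an $O(1/\log m)$ fraction of the integers in $[k_0,2k_0]$ are admissible.

**Theorem 5.2.** *Let $\|f\|_{C^\beta}\le1$ and $k\le m/2$. Each of the following holds with probability at least $1-m^{-2}$.*

*(a) For $d\ge2$, we have $\mathcal E(f)\lesssim((k+\log m)/m)^{\min(\beta,1)/D}$.*

*(b) If $d\ge3$, $\beta>1$ and $k$ is admissible, then $\mathcal E(f)\lesssim(k/m)^{\beta/D}+\psi(m,k)\log^Cm$.*

*(c) If $d\ge3$, $\beta\ge2d$ and $k\ge m/100$ is admissible, then $\mathcal E(f)\lessapprox m^{-d/(2D)}$.*

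*Proof sketch.* Let $r\asymp(k/m)^{1/D}$, and write $f$ approximately as the average of a function $g$ over caps of radius $r$. The weights $g(\theta_j)/k$ leave a random error of order $r/\sqrt k$. This error is determined by the rows, so a correction to the weights can cancel it at every frequency where cap averaging is safely invertible. Stratified sampling implements the correction and gains a factor $k^{-1/(2D)}$. ∎

Our main upper bound follows.

**Theorem 5.3.** *Let $d\ge2$, $\beta>0$ and $f\in\Sigma(\beta,L)$. Each error bound below holds with probability at least $1-1/n-1/m$.*

*(a) Suppose $k+\log m\le cmN^{-D}$. If $\beta\le1$, then $\|\hat f_n-f\|_\infty\lesssim\varepsilon_n$. If $\beta>1$, $d\ge3$ and $k$ is admissible, then*

$$
\|\hat f_n-f\|_\infty\lesssim\varepsilon_n+\psi(m,k)\log^Cm .
$$

*(b) There is a local choice of $(m,k)$, independent of $f$, with $m=\tilde O(n^{\gamma_{\rm loc}})$ and $\|\hat f_n-f\|_\infty\lesssim\varepsilon_n$.*

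*(c) If $d\ge3$ and $\beta\ge3d$, there is a choice of $(m,k)$, independent of $f$, with $k\asymp m=\tilde O(n^{\gamma_{\rm all}})$ and $\|\hat f_n-f\|_\infty\lesssim\varepsilon_n$.*

In (b) and (c), extra logarithms appear only in the width. The error has exactly the minimax order.

### 5.3 Lower bounds on density estimation rates

The term $\psi(m,k)$ is unavoidable for every nonconstant target and every $k$, with no restriction on the weights.

**Theorem 5.4.** *Let $d\ge4$ and $1\le k\le m$, and let $f$ be continuous. With probability at least $1-C/\log m$,*

$$
\mathcal E(f)\gtrapprox(\max f-\min f)\,\psi(m,k).
$$

*Proof sketch.* A readout jumps by $w_i-w_j$ where unit $i$ replaces unit $j$. To follow a nonconstant function, nearby weights must differ by about $r/k$. Roughly $k^{1-1/D}$ replacements occur over a distance $m^{-1/D}$. If their effects cannot be made to cancel, they produce fluctuations of size $(r/k)\,k^{(1-1/D)/2}\asymp\psi(m,k)$. We rule out cancellation for independent caps by means of a ghost sample. We then transfer the conclusion to the competing units by linearizing the competition. ∎

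We also need two standard bounds. The first is the counterpart, for all $\beta$, of Theorem 5.8 of Sinha and Tosh.

**Lemma 5.5.** *Let $d\ge2$ and $\beta>0$.*

*(a) For any estimator, some $f\in\Sigma(\beta,L)$ makes its $\ell_\infty$ error at least $c\varepsilon_n$ with probability at least $1/2$.*

*(b) For any $m$ and $k$, some $f\in\Sigma(\beta,L)$ has $\mathcal E(f)\ge cm^{-\beta/D}$ with probability at least $1/2$.*

Call a sequence $(m,k)=(m_n,k_n)$ *rate-optimal* if there are estimators $F_n\in\mathcal R$ and a constant $C_1$ such that

$$
\sup_{f\in\Sigma(\beta,L)}\Pr\big(\|F_n-f\|_\infty>C_1\varepsilon_n\big)\to0 .
$$

Here the weights of $F_n$ may be any function of the rows and the raw sample.

**Theorem 5.6.** *Every rate-optimal sequence has $m=\Omega(N^D)$. If $d\ge4$, it also satisfies*

$$
m^2k^{D-1}=\tilde\Omega(N^{2\beta D}).
$$

*In particular, for $d\ge4$ it has $m=\tilde\Omega(n^{\gamma_{\rm all}})$, and it has $m=\tilde\Omega(n^{\gamma_{\rm loc}})$ if it is local.*

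For example, take $d=4$. Up to logarithms, the least width of a local code is $n^{3/5}$ for Lipschitz densities and $n^{9/14}$ for $\beta=2$.

## 6 Mode estimation

For globally smooth densities, the reduction in width carries over to the mode.

**Corollary 6.1.** *Let $f\in\Sigma(2,L)$ satisfy $f(x_0)-f(x)\ge c_0\angle(x,x_0)^2$ for all $x$. Choose $(m,k)$ as in Theorem 5.3(b), so that $m=\tilde O\big(n^{(d-1)(d+2)/(d(d+3))}\big)$. With probability at least $1-1/n-1/m$, every maximizer $\hat x$ of $\hat f_n$ satisfies*

$$
\angle(\hat x,x_0)\lesssim c_0^{-1/2}(\log n/n)^{1/(d+3)}.
$$

*Proof.* We have $c_0\angle(\hat x,x_0)^2\le f(x_0)-f(\hat x)\le2\|\hat f_n-f\|_\infty$. ∎

Sinha and Tosh obtain this rate with $m\asymp n$, assuming smoothness only near the mode.

## 7 Conclusions and limitations

Linear readouts of the unmodified expand-and-sparsify code attain the minimax rate at every order of smoothness, with polynomially fewer units than samples. For $d\ge4$, we have determined the width needed by local codes up to logarithms. For $\beta\le1$ and $\beta\ge3d$, we have done the same without any restriction on sparsity.

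The optimal width of non-local codes for $1<\beta<3d$ remains open. Theorem 5.4 is proved only for $d\ge4$, and we do not know the exact accuracy at inadmissible $k$. Our estimator requires knowledge of $\beta$, and its weights are more expensive to compute than those of Sinha and Tosh. We have not tracked how the constants depend on $d$.

## References

- A. El Alaoui and M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- A. Asghari, P. Ram and K. Sinha (2026). On learning expand-and-sparsify representations. arXiv:2610.26470.
- F. Bach (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
- P. Baldi, G. Kerkyacharian, D. Marinucci and D. Picard (2009). Adaptive density estimation for directional data using needlets. *Ann. Statist.* 37.
- J. Beck (1984). Some upper bounds in the theory of irregularities of distribution. *Acta Arith.* 43.
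- D. Bilyk, M. Mastrianni and S. Steinerberger (2023). Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- L. Brandolini, B. Gariboldi, G. Gigante and A. Monguzzi (2024). Single radius spherical cap discrepancy on compact two-point homogeneous spaces. arXiv:2406.03830.
- F. Dai and Y. Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- S. Dasgupta and C. Tosh (2020). Expressivity of expand-and-sparsify representations. arXiv:2006.03741.
- K. Jetter, J. Stöckler and J. Ward (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.
- X. Liu, T. Mao and J. Xu (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
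- Y. Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- T. Mao and J. Xu (2025). Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.
- K. Sinha (2024). Non-parametric classification via expand-and-sparsify representation. *NeurIPS*.
- K. Sinha and C. Tosh (2026). Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- G. Turner, M. Bazhenov and G. Laurent (2008). Olfactory representations by Drosophila mushroom body neurons. *J. Neurophysiol.* 99.

---

# Supplementary materials

## A Proofs from Section 5

### A.1 Tools

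A *$t$-partition* is the Voronoi partition of a maximal $t$-separated subset of $\mathbb S$. Its cells have diameter at most $2t$ and measure $\asymp t^D$.

**Polynomials.** We use three classical inequalities (Dai and Xu, 2013, Chapters 4 and 5).

- *Bernstein:* each $P\in\Pi_\nu$ is $\nu\|P\|_\infty$-Lipschitz.
- *Jackson:* $\min_{P\in\Pi_\nu}\|f-P\|_\infty\lesssim\nu^{-\beta}\|f\|_{C^\beta}$.
- *Marcinkiewicz–Zygmund:* for $P\in\Pi_\nu$, the cells $Q$ of a $(1/\nu)$-partition satisfy $\sum_Q\sup_Q|P|^2\lesssim\nu^D\|P\|_2^2$.

Let $\mathsf P_\nu$ be the projection onto spherical harmonics of degree $\nu$. The squared $L^2$ norm of its reproducing kernel at any point is $O((1+\nu)^{D-1})$. Multiplication by a polynomial of degree $s$ shifts harmonic degrees by at most $s$.

**Cap averages.** Let $d\ge3$. Write $T_tg(x)$ and $S_tg(x)$ for the averages of $g$ over $B(x,t)$ and over its boundary. Let $G^\gamma_\nu(t)=C_\nu^{(\gamma)}(\cos t)/C_\nu^{(\gamma)}(1)$ be the normalized Gegenbauer polynomial. By the Funk–Hecke formula, $S_t$ multiplies degree $\nu$ by $G_\nu^{(D-1)/2}(t)$. Integration in $t$ shows that $T_t$ has multipliers

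$$
\lambda_0(t)=1,\qquad \lambda_\nu(t)=\frac{\sin^Dt}{D\int_0^t\sin^{D-1}s\,ds}\;G^{d/2}_{\nu-1}(t)\quad(\nu\ge1).
$$

The prefactor is $\asymp1$ for $0<t\le3\pi/4$. The following lemma is proved in Appendix B.

**Lemma A.1.** *Fix $\gamma>0$ and write $G_\nu=G_\nu^\gamma$. For $\nu\ge1$ and $0<t\le3\pi/4$, we have $0\le1-G_\nu(t)\le\nu^2t^2/2$ and*

$$
|G_\nu(t)|+\nu^{-1}|G_\nu'(t)|+t^{-1}|G_\nu(t)-G_{\nu-1}(t)|\lesssim(1+\nu t)^{-\gamma}.
$$

*For $t_0\le3\pi/4$ and $\tau>0$, the set $\{t\in[t_0/2,t_0]:|G_\nu(t)|\le\tau(1+\nu t)^{-\gamma}\}$ has length $O(\tau t_0)$.*

Consequently, for $\nu\ge0$ and $0<t\le 3\pi/4$,

$$
|\lambda_\nu(t)|+t^{-1}|\lambda_{\nu+1}(t)-\lambda_\nu(t)|\lesssim(1+\nu t)^{-d/2},\qquad|1-\lambda_\nu(t)|\lesssim\min(1,\nu t)^2.\tag{1}
$$

**The rows.** We apply the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-m^{-3}$, every Boolean combination $U$ of two open or closed caps satisfies

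$$
\big|\#\{j:\theta_j\in U\}-m\sigma(U)\big|\lesssim\sqrt{m\sigma(U)\log m}+\log m.\tag{2}
$$

We always work on this event. It implies $\sup_xR(x)\lesssim((k+\log m)/m)^{1/D}$.

Now suppose $\log^3m\le k\le m/2$, and let $r$ satisfy $|mV(r)-k|\le1$. Set

$$
\kappa=k^{1/D},\qquad\Delta=Cr\sqrt{(\log m)/k},\qquad Z(x)=\#\{j:\theta_j\in B(x,r)\}-k .
$$

Then $r^D\asymp k/m$, $\Delta=o(r)$ and $\psi(m,k)\asymp r(k\kappa)^{-1/2}$. Applying (2) to caps, annuli and differences of caps gives, for all $x,y$,

$$
\begin{gathered}
|R(x)-r|\le\Delta,\qquad|Z(x)|\lessapprox\sqrt k,\qquad|Z(x)-Z(y)|\lessapprox1+\sqrt{k\,\angle(x,y)/r},\\
\big|m\big(V(R(x))-V(r)\big)+Z(x)\big|\lessapprox k^{1/4}.
\end{gathered}\tag{3}
$$

By (2), only $O(\log m)$ rows can lie on the boundary of a cap. Ties therefore affect only that many units at any point.

### A.2 Proof of Lemma 5.1

Let $P\in\Pi_N$ satisfy $P(x)=\|P\|_\infty=1$, and choose $z\in\mathcal N$ within $\eta$ of $x$. By Bernstein's inequality, $P\ge1-4\eta N=1/2$ on $B(z,3\eta)$. The probe $\phi_z$ is uniformly within $V(\eta)/4$ of a function lying between $\mathbf 1_{B(z,\eta)}$ and $\mathbf 1_{B(z,3\eta)}$. Hence $\int\phi_zP\,d\sigma\ge V(\eta)/4$. By homogeneity,

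$$
\|P\|_\infty\lesssim N^D\max_z\Big|\int\phi_zP\,d\sigma\Big|\qquad\text{for all }P\in\Pi_N .
$$

Choose $P^*\in\Pi_N$ with $\|P^*-f\|_\infty\lesssim N^{-\beta}$, and apply this inequality to $\hat P-P^*$. The minimality of $\hat P$ and the bound $\|\phi_z\|_1\lesssim N^{-D}$ give

$$
\|\hat P-P^*\|_\infty\lesssim N^{-\beta}+N^D\max_z\Big|\frac1n\sum_i\phi_z(x_i)-\int\phi_zf\,d\sigma\Big| .
$$

Each $\phi_z(x_i)$ is bounded by $2$ and has variance $O(N^{-D})$. Apply Bernstein's concentration inequality and a union bound over the $O(N^D)$ probes. With probability at least $1-1/n$, the last term is

$$
O\Big(\sqrt{N^D(\log n)/n}+N^D(\log n)/n\Big)=O(\varepsilon_n).
$$

Finally, step 3 gives $\|\hat f_n-f\|_\infty\le2\|\hat P-f\|_\infty+\mathcal E(f)$. ∎

### A.3 Proof of Theorem 5.2

For $d\ge3$, put $s_\nu(r)=(1+\nu r)^{d/2}|\lambda_\nu(r)|$, which is $O(1)$ by (1). We call $k$ **admissible** if some $r$ with $k\le mV(r)<k+1$ satisfies

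$$
\sum_{\nu=0}^m\frac1{(1+\nu)\max\{s_\nu(r),1/m\}}\le\log^3m.\tag{4}
$$

To count admissible values, draw $r$ uniformly from the interval on which $k_0\le mV(r)<2k_0+1$. Lemma A.1 gives $\Pr(s_\nu(r)\le\tau)\lesssim\tau$. The left side of (4) therefore has mean $O(\log^2m)$, and (4) fails with probability $O(1/\log m)$. The integers $k\in[k_0,2k_0]$ correspond to subintervals of comparable length, so only an $O(1/\log m)$ fraction of them are inadmissible.

The main step is the following lemma.

**Lemma A.2.** *Let $d\ge3$, and let $k\in[\log^3m,m/2]$ be admissible with radius $r$. Let $g=\sum_{i\ge0}g_i$ be a fixed finite sum with $g_i\in\Pi_{2^i}$ and*

$$
\sum_i2^i(1+2^ir)^{d/2}\|g_i\|_\infty\le1.\tag{5}
$$

*Then $\mathcal E(T_rg)\lessapprox r(k\kappa)^{-1/2}$ with probability at least $1-m^{-2}$.*

*Proof.* Write $T=T_r$, $\lambda_\nu=\lambda_\nu(r)$, $s_\nu=s_\nu(r)$ and $a=S_rg$. By (5) and Bernstein's inequality, $g$ and $a$ are bounded by $1$ and are $1$-Lipschitz. Also $|a-g|\le r$. Define

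$$
\mathcal C\zeta=T(g\zeta)-a\,T\zeta,\qquad\text{with adjoint}\qquad\mathcal C^*\phi=g\,T\phi-T(a\phi).
$$

For $\Lambda=1,2,4,\dots$, let $\mathcal B_\Lambda=\{\nu:\Lambda\le1+\nu r<2\Lambda\}$. This block has $O(\Lambda/r)$ elements, each with $1+\nu\lesssim\Lambda/r$.

*Step 1: an operator bound.* We claim that

$$
\|\mathcal C^*\phi\|_2\lesssim r\Lambda^{-d/2}\|\phi\|_2\quad\text{if all degrees of $\phi$ lie in }\mathcal B_\Lambda.\tag{6}
$$

Fix $i$. First suppose that the degrees of $\phi$ lie in a window of at most $2^i$ consecutive elements of $\mathcal B_\Lambda$, one of which is $\nu_0$. The contribution of $g_i$ to $\mathcal C^*\phi$ is

$$
g_i(T-\lambda_{\nu_0})\phi-(T-\lambda_{\nu_0})(g_i\phi)+T\big((g_i-S_rg_i)\phi\big).
$$

Every degree $\nu$ occurring here is within $2^{i+1}$ of $\nu_0$, and so satisfies $1+\nu r\ge\Lambda/(1+2^{i+1}r)$. Also $\|g_i-S_rg_i\|_\infty\le2^ir\|g_i\|_\infty$. By (1), the contribution has norm at most

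$$
Cr\Lambda^{-d/2}\,2^i(1+2^ir)^{d/2}\|g_i\|_\infty\|\phi\|_2 .
$$

For general $\phi$, split $\mathcal B_\Lambda$ into consecutive windows of length $2^i$. Their contributions have bounded overlap in degree, so the same bound holds. Summing over $i$ and using (5) proves (6).

*Step 2: the histogram of the rows.* Fix a $\rho$-partition with $\rho^D=(\log^2m)/m$. Let $n_Q$ be the number of rows in the cell $Q$. Define $\omega=n_Q/(m\sigma(Q))$ on $Q$, and put $\zeta=\omega-1$.

In this proof, "with high probability" means with failure probability at most $m^{-C'}$, where $C'$ is a constant as large as we need. By Chernoff's bound, $1/2\le\omega\le2$ with high probability.

For a fixed $\phi\in L^2$, let $\bar\phi$ be its cellwise average. Then

$$
\langle\zeta,\phi\rangle=\frac1m\sum_j\bar\phi(\theta_j)-\int\bar\phi\,d\sigma,\qquad\|\bar\phi\|_2\le\|\phi\|_2,\qquad\|\bar\phi\|_\infty\lesssim\sqrt m\,\|\phi\|_2 .
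$$

Bernstein's concentration inequality gives, with high probability,

$$
|\langle\zeta,\phi\rangle|\lessapprox\|\phi\|_2/\sqrt m.\tag{7}
$$

*Step 3: the correction.* Define

$$
\mathcal L=\{\nu:s_\nu\ge(1+\nu r)/\kappa\},\qquad u=\sum_{\nu\in\mathcal L}\lambda_\nu^{-1}\mathsf P_\nu\mathcal C\zeta .
$$

Since $s_\nu=O(1)$, the set $\mathcal L$ meets only blocks with $\Lambda\lesssim\kappa$. In such blocks all degrees are $O(m^{1/D})$, so (4) gives

$$
\frac r\Lambda\sum_{\nu\in\mathcal B_\Lambda}\frac1{\max\{s_\nu,1/m\}}\lessapprox1 .
$$

For $\nu\in\mathcal B_\Lambda\setminus\mathcal L$ we have $\max\{s_\nu,1/m\}\le2\Lambda/\kappa$. For $\nu\in\mathcal B_\Lambda\cap\mathcal L$ we have $s_\nu\ge1/m$ and $\lambda_\nu^{-2}\lesssim\Lambda^{D}\kappa/s_\nu$. Hence, for every $\Lambda$,

$$
\frac r{\Lambda^2}\,\#(\mathcal B_\Lambda\setminus\mathcal L)\lessapprox\min\Big\{\frac1\kappa,\frac1\Lambda\Big\},\qquad\frac r{\Lambda^2}\sum_{\nu\in\mathcal B_\Lambda\cap\mathcal L}\lambda_\nu^{-2}\lessapprox\kappa\Lambda^{D-1}.\tag{8}
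$$

Let $\mathcal M$ be a fixed operator with bounded multipliers $\mu_\nu$. Let $K_{\Lambda,x}$ be the reproducing kernel at $x$ of the degrees in $\mathcal B_\Lambda$. Then $\mathcal M\mathcal C\zeta(x)=\langle\zeta,\sum_\Lambda\mathcal C^*\mathcal MK_{\Lambda,x}\rangle$. By (6), this series converges in $L^2$, uniformly in $x$. Using (6), (7) and $m\asymp kr^{-D}$, we obtain, with high probability,

$$
|\mathcal M\mathcal C\zeta(x)|\lessapprox\frac r{\sqrt k}\sum_\Lambda\Big(\frac r{\Lambda^2}\sum_{\nu\in\mathcal B_\Lambda}\mu_\nu^2\Big)^{1/2}.
$$

Apply this to $\mathcal C\zeta-Tu$, to $u$, and to $S_tu$ with $|t-r|\le\Delta$. The multipliers of $S_t$ are $O(\Lambda^{-(D-1)/2})$ on $\mathcal B_\Lambda$, and $\kappa^D=k$. So (8) yields

$$
|\mathcal C\zeta(x)-Tu(x)|\lessapprox\frac r{\sqrt{k\kappa}},\qquad|u(x)|\lessapprox r,\qquad|S_tu(x)|\lessapprox r\sqrt{\kappa/k}.\tag{9}
$$

The annulus $U$ between $B(x,r)$ and $B(x,t)$ has $m\sigma(U)\lessapprox\sqrt k$, and $|g-a(x)|\lesssim r$ on it. Thus (7) also gives

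$$
m\Big|\int_U(g-a(x))\,\zeta\,d\sigma\Big|\lessapprox rk^{1/4}.\tag{10}
$$

When $|\zeta|\le1$, the left sides of (9) and (10) are $m^{O(1)}$-Lipschitz in $(x,t)$. A union bound over a net of polynomial size therefore makes (9) and (10) hold for all $x$ and all $|t-r|\le\Delta$ at once.

*Step 4: stratified weights.* Condition on the cell containing each row, and assume the conclusions of Steps 2 and 3. Then $\omega$ and $u$ are fixed, and the rows are independent and uniform in their cells. For a bounded function $q$ and a row $\theta_j\in Q$, define

$$
q_j^*=\frac1{\sigma(Q)}\int_Qq\,d\sigma+\frac{n_Q}{n_Q-1}\Big(q(\theta_j)-\frac1{n_Q}\sum_{\theta_l\in Q}q(\theta_l)\Big).
$$

This rule is linear and preserves constants. For any cap $B$, unbiasedness of the sample covariance of $q$ and $\mathbf 1_B$ gives

$$
\mathbb E\sum_{\theta_j\in Q\cap B}q_j^*=m\int_{Q\cap B}q\,\omega\,d\sigma .
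$$

If $Q$ lies inside $B$ or outside $B$, the sum equals its expectation exactly.

Take $w_j=k^{-1}(g-u/\omega)_j^*$ and $F=\sum_jw_jh_j$. Then $kw_j-a(x)=(g-a(x)-u/\omega)^*_j$. By (9), this is $\tilde O(r)$ for rows within $2r$ of $x$.

The boundary of $B(x,t)$ meets $O((r/\rho)^{D-1})=O(k/\kappa)$ cells. These cells contribute independently, and each contains $O(\log^2m)$ rows. Hoeffding's inequality gives, with high probability,

$$
\sum_{\theta_j\in B(x,t)}(kw_j-a(x))=m\int_{B(x,t)}\big((g-a(x))\omega-u\big)\,d\sigma+\tilde O\big(r\sqrt{k/\kappa}\big).\tag{11}
$$

Take a union bound over an $m^{-2}$-net of pairs $(x,t)$ with $|t-r|\le\Delta$. By (2), moving to the nearest net point adds or removes $O(\log m)$ rows, so it changes the sum and the integral term by $\tilde O(r)$. Hence (11) holds uniformly.

*Step 5: conclusion.* Put $t=R(x)$ in (11). Since $\sum_jh_j=k$, the left side is $k(F(x)-a(x))$, up to $\tilde O(r)$ from ties.

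Split the integral into the cap $B(x,r)$ and a signed annulus. By (9) and $|Tg-a|\lesssim r$, the cap contributes

$$
mV(r)\,\big(Tg-a+\mathcal C\zeta-Tu\big)(x)=k\big(Tg(x)-a(x)\big)+\tilde O\big(r\sqrt{k/\kappa}\big).
$$

On the annulus, the integrand is $(g-a(x))+(g-a(x))\zeta-u$. We bound the three parts separately.

- The first contributes $m\int_r^{R(x)}(S_tg-S_rg)(x)\,dV(t)=\tilde O(\sqrt k\,\Delta)=\tilde O(r)$.
- The second contributes $\tilde O(rk^{1/4})$, by (10).
- The third contributes $-m\int_r^{R(x)}S_tu(x)\,dV(t)=\tilde O(r\sqrt\kappa)$, by (9).

Since $D\ge2$, we have $\kappa\le\sqrt k$, so all three are $\tilde O(r\sqrt{k/\kappa})$. Dividing by $k$ gives $\|F-Tg\|_\infty\lessapprox r(k\kappa)^{-1/2}$. ∎

*Proof of Theorem 5.2.* For (a), take $w_j=f(\theta_j)/k$ and use the bound on $\sup_xR(x)$. Part (a) also implies (b) when $k<\log^3m$.

For the remaining cases, Jackson's inequality gives $f=\sum_{i\ge0}P_i$ with $P_i\in\Pi_{2^i}$ and $\|P_i\|_\infty\lesssim2^{-i\beta}$.

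(b) We may assume $r\le1/2$, since otherwise the claim is trivial. If $2^ir\le1/2$, then $\|T_rP-P\|_\infty\le\|P\|_\infty/2$ on $\Pi_{2^i}$. So $T_r$ has an inverse of norm at most $2$ on this space. Put $g_i=T_r^{-1}P_i$ for these $i$. Since $\beta>1$, the sum in (5) is $O(1)$. Also $\|f-T_rg\|_\infty\lesssim r^\beta$. Now apply Lemma A.2 to a constant multiple of $g$.

(c) Here $r\asymp1$. For $\nu\le m^{1/D}$, condition (4) forces $s_\nu\ge1/((1+\nu)\log^3m)$. For $2^i\le m^{1/D}$, the polynomial $g_i=T_r^{-1}P_i$ therefore satisfies

$$
\|g_i\|_\infty\lesssim2^{iD/2}\|g_i\|_2\lessapprox2^{i(D/2+d/2+1-\beta)}.
$$

The $i$-th term of (5) is then $\lessapprox2^{i(3(d+1)/2-\beta)}\le1$, and there are $O(\log m)$ terms. Also $\|f-T_rg\|_\infty\lesssim m^{-\beta/D}$. Lemma A.2, applied after rescaling $g$, completes the proof. ∎

### A.4 Proof of Theorem 5.3

(a) For small enough $c$, (2) gives $\sup_xR(x)\le\eta$, so the probes exist. Combine Lemma 5.1 with Theorem 5.2(a) or (b).

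(b) Below, $C_0$ is a sufficiently large constant. If $\beta\le1$ or $d=2$, take $k=1$ and $m=\lceil C_0N^{D\max(\beta,1)}\log N\rceil$. The probes exist, and Theorem 5.2(a) gives $\mathcal E(f)\lesssim N^{-\beta}$. In both cases $m=\tilde O(n^{\gamma_{\rm loc}})$.

Otherwise take

$$
k_0=\big\lceil N^{2D(\beta-1)/d}\log^{C_0}n\big\rceil,\qquad m=\lceil C_0k_0N^D\rceil,
$$

and an admissible $k\in[k_0,2k_0]$. Then (a) applies, and $\psi(m,k)\log^Cm\lesssim N^{-1}k_0^{-d/(2D)}\log^Cm\lesssim N^{-\beta}$. Moreover $m=\tilde O(N^{D(2\beta+D-1)/d})=\tilde O(n^{\gamma_{\rm loc}})$.

(c) Take $m=\lceil N^{2\beta D/d}\log^{C_0}n\rceil$ and an admissible $k\in[m/100,m/2]$. By Theorem 5.2(c), each fixed function $\chi$ satisfies $\mathcal E(\chi)\lesssim N^{-\beta}\|\chi\|_{C^{2d}}$ with probability at least $1-m^{-2}$.

Apply this to $f$, and also to smooth functions $\chi_z$, $z\in\mathcal N$, with $\mathbf 1_{B(z,\eta)}\le\chi_z\le\mathbf 1_{B(z,3\eta)}$ and $\|\chi_z\|_{C^{2d}}\lesssim N^{2d}$. There are fewer than $m$ functions in all. Since $\beta\ge3d$, we get $\mathcal E(\chi_z)\lesssim N^{-d}=o(V(\eta))$. So the probes exist, and Lemma 5.1 finishes the proof. ∎

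### A.5 Proof of Theorem 5.4

We need three lemmas. The first limits cancellation among independent vectors.

**Lemma A.3.** *Let $y_1,\dots,y_m,y_1',\dots,y_m'$ be i.i.d. in a Hilbert space. Let $\alpha_j$ be the distance from $y_j$ to the span of the other $2m-1$ vectors. With probability at least $1-m^{-3}$,*

$$
\sum_j\alpha_j^2v_j^2\le80\log m\,\Big\|\sum_jv_jy_j\Big\|^2\qquad\text{for all }v\in\mathbb R^m .
$$

*Proof.* Let $e_j$ be the normalized component of $y_j$ orthogonal to the other $2m-1$ vectors, with $e_j=0$ if $\alpha_j=0$. Define $e_j'$ likewise. Work in the span of all $2m$ vectors, and put

$$
\tau=80\log m,\qquad E=\sum_je_je_j^\top,\qquad E'=\sum_je_j'e_j'^\top,\qquad H=E+E'+\tau\,\mathrm{Id}.
$$

Let $M_j=H^{-1/2}e_je_j^\top H^{-1/2}$, and define $M_j'$ likewise. These matrices have norm at most $1/\tau$, so

$$
\sum_j(M_j-M_j')^2\preceq\frac2\tau\sum_j(M_j+M_j')\preceq\frac2\tau\,\mathrm{Id}.
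$$

Exchanging $y_j$ with $y_j'$ preserves the joint law and exchanges only $M_j$ with $M_j'$. Hence $\sum_j(M_j-M_j')$ has the same law as $\sum_j\epsilon_j(M_j-M_j')$, where the $\epsilon_j$ are independent random signs.

For fixed symmetric $s\times s$ matrices $A_j$, Tropp (2012, Theorem 1.2) gives

$$
\Pr\Big(\lambda_{\max}\Big(\sum_j\epsilon_jA_j\Big)\ge t\Big)\le s\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).
$$

Take $t=1/2$. Except with probability $2me^{-\tau/16}\le m^{-3}$, we get $E-E'\preceq H/2$, that is, $E\preceq3E'+\tau\,\mathrm{Id}$. Evaluate both sides at $y=\sum_jv_jy_j$, for which $\langle e_j,y\rangle=\alpha_jv_j$ and $\langle e_j',y\rangle=0$. ∎

For the next two lemmas, assume $D\ge3$ and $\log^3m\le k\le m/2$. Define $r\le\pi/2$ by $mV(r)=k$, and write $b_\theta=\mathbf 1_{B(\theta,r)}$. The second lemma says that a random cap is rarely close to a given subspace.

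**Lemma A.4.** *Let $\ell\le r/10$ and $U=B(z,2\ell)$. Let $\theta$ be uniform on $\mathcal A_z=\{\theta:|\angle(z,\theta)-r|\le\ell/2\}$. There is a constant $c_1>0$ such that, for every fixed subspace $W\subset L^2(U)$ and every $0<s\le\ell/d$,*

$$
\Pr\big(\operatorname{dist}_{L^2(U)}(b_\theta,W)^2\le c_1\ell^{D-1}s\big)\lesssim(s/\ell)^D\dim W .
$$

*Proof.* The operator $\Psi=\mathbf 1_{B(z,\ell)}(\mathrm{Id}-T_s)^d$ uses only values on $U$, and its norm is at most $2^d$.

We first bound $\|\Psi b_\theta\|_2$ from below. The operator $T_s$ maps functions bounded by $1$ to $O(1/s)$-Lipschitz functions. So $(\mathrm{Id}-T_s)^db_\theta$ is $b_\theta$ plus an $O(1/s)$-Lipschitz function. The boundary of $B(\theta,r)$ has area $\gtrsim\ell^{D-1}$ inside $B(z,3\ell/4)$. Consider a normal segment of length $cs$ centered on this part of the boundary. Along it, $b_\theta$ jumps by $1$ and the Lipschitz part varies by at most $1/4$. Thus $|\Psi b_\theta|\ge1/4$ on one half of the segment, and integration gives

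$$
\|\Psi b_\theta\|_2^2\ge c_2\ell^{D-1}s .
$$

Next let $\phi$ be a unit vector supported on $B(z,\ell)$. By (1), the multipliers of $T_r(\mathrm{Id}-T_s)^d$ are $O((s/r)^{d/2})$. Since $\sigma(\mathcal A_z)\asymp r^{D-1}\ell$,

$$
\mathbb E\langle\Psi b_\theta,\phi\rangle^2\le\frac{V(r)^2}{\sigma(\mathcal A_z)}\|T_r(\mathrm{Id}-T_s)^d\phi\|_2^2\lesssim\frac{s^d}\ell .
$$

Sum this over an orthonormal basis of $\Psi W$ and apply Markov's inequality. Except with probability $O((s/\ell)^D\dim W)$, the projection of $\Psi b_\theta$ onto $\Psi W$ has squared norm below $c_2\ell^{D-1}s/2$. In that case $4^d\operatorname{dist}(b_\theta,W)^2>c_2\ell^{D-1}s/2$. ∎

The third lemma linearizes the competition. Set $p=2D/d$, which lies in $(1,2)$.

**Lemma A.5.** *On the event (2), every $v\in\mathbb R^m$ admits a decomposition*

$$
\sum_jv_jh_j=\sum_jv_jb_{\theta_j}-aZ+e,\qquad\|e\|_2^2\lessapprox r^Dk^{-1/2}\|v\|_2^2,
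$$

*in which the function $a$ has the following property. Let $t\le r$, and let $\mathcal U$ be a family of sets with bounded overlap, each of diameter at most $t$ and measure $\gtrsim t^D$. If $a_U$ is the mean of $a$ on $U$, then*

$$
\sum_{U\in\mathcal U}\int_U|a-a_U|^2d\sigma\lessapprox\min\Big\{\frac tr\,r^Dk^{-2/p}\|v\|_p^2,\ \ \frac{t^2}{r^2}\,\frac{\|v\|_2^2}m\Big\}.\tag{12}
$$

*Proof.* Let $\mu=\sum_jv_j\delta_{\theta_j}$. By (2), each cell of a $(1/\nu)$-partition contains $\tilde O(1+m\nu^{-D})$ rows. Duality, the Marcinkiewicz–Zygmund inequality and Hölder's inequality give, for $1\le q\le2$,

$$
\|\mathsf P_{\le\nu}\mu\|_2^2\lesssim\nu^D\sum_Q\Big(\sum_{\theta_j\in Q}|v_j|\Big)^2\lessapprox\nu^D(1+m\nu^{-D})^{2-2/q}\|v\|_q^2.\tag{13}
$$

Put $M=\lceil m^{1/D}\rceil$, $P=\mathsf P_{\le M}\mu$ and $a=S_rP/m$. By (13), $\|P\|_2^2\lessapprox m\|v\|_2^2$.

Bisect $[r-\Delta,r+\Delta]$ repeatedly until the pieces have length at most $r/k$. This takes $O(\log m)$ levels. Let $\tilde R(x)$ be the endpoint nearest to $R(x)$, and put $\mu'=\mu-P\sigma$. Then $e=e_1+e_2+e_3$, where

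$$
\begin{aligned}
e_1(x)&=\textstyle\sum_jv_jh_j(x)-\mu(B(x,\tilde R(x))),\\
e_2(x)&=\mu'(B(x,\tilde R(x)))-\mu'(B(x,r)),\\
e_3(x)&=\textstyle\int_r^{\tilde R(x)}S_tP(x)\,dV(t)+a(x)Z(x).
\end{aligned}
$$

*The term $e_1$.* By (2), it involves $O(\log m)$ rows, each at a distance from $x$ that is within $\Delta$ of $r$. Cauchy–Schwarz and integration give $\|e_1\|_2^2\lessapprox r^{D-1}\Delta\|v\|_2^2$.

*The term $e_2$.* For an interval $J$ of the bisection, let $e_J(x)=\mu'\{y:\angle(x,y)\in J\}$. By Lemma A.1 and (1), the multiplier of the map $\mu'\mapsto e_J$ at a degree $\nu>M$ is at most

$$
Cr^{D-1}(\nu r)^{-(D-1)/2}\min(|J|,1/\nu).
$$

Using (13) with $q=2$ on dyadic ranges of degrees gives

$$
\|e_J\|_2^2\lessapprox r^{D-1}\|v\|_2^2\sum_{\nu\text{ dyadic}}\nu\min(|J|,1/\nu)^2\lesssim r^{D-1}|J|\,\|v\|_2^2 .
$$

The interval between $r$ and $\tilde R(x)$ is a union of $O(\log m)$ intervals $J$. So $e_2^2\lessapprox\sum_Je_J^2$ almost everywhere, where the sum runs over all levels. Hence $\|e_2\|_2^2\lessapprox r^{D-1}\Delta\|v\|_2^2$.

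*The term $e_3$.* By (3),

$$
|e_3|\lessapprox\frac{\sqrt k}m\int_{r-\Delta}^{r+\Delta}|\partial_tS_tP|\,dt+\frac{k^{1/4}}m|S_rP| .
$$

The multipliers of $\partial_tS_t$ are $O(\nu(1+\nu r)^{-(D-1)/2})$, which is $O(1/r)$ because $D\ge3$. Therefore $\|e_3\|_2^2\lessapprox k^{1/2}m^{-2}\|P\|_2^2\lessapprox k^{1/2}\|v\|_2^2/m$.

Both $r^{D-1}\Delta$ and $k^{1/2}/m$ are $\tilde O(r^Dk^{-1/2})$. This proves the bound on $e$.

*The oscillation of $a$.* By (1), the left side of (12) is at most a constant times

$$
t^{-D}\iint_{\angle(x,y)\le t}|a(x)-a(y)|^2\asymp\langle a,a-T_ta\rangle\lesssim\frac1{m^2}\sum_{\nu=1}^M\frac{\min(1,\nu t)^2}{(1+\nu r)^{D-1}}\|\mathsf P_\nu\mu\|_2^2 .
$$

Since $D\ge3$, the fraction is at most $t^2/r^2$. This gives the second bound in (12).

For the first bound, apply (13) with $q=p$. For $\nu\le2M$ it reads

$$
m^{-2}\|\mathsf P_{\le\nu}\mu\|_2^2\lessapprox\nu\,m^{-1-1/D}\|v\|_p^2\asymp\nu r\cdot r^Dk^{-2/p}\|v\|_p^2 .
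$$

Now sum over dyadic $\nu$, using $\sum_{\nu\text{ dyadic}}\min(1,\nu t)^2/(\nu r)\lesssim t/r$. ∎

*Proof of Theorem 5.4.* Normalize so that $\max f-\min f=1$. The case $k=m$ is trivial. The functions $1-h_j$ form a code with rows $-\theta_j$ and $m-k$ active units, and they span the same space $\mathcal R$. So we may assume $k\le m/2$.

Subdividing a geodesic between the extrema of $f$ shows that

$$
\text{for each }0<t\le\pi\text{ there are }x_0,x_1\text{ with }\angle(x_0,x_1)\le t\text{ and }|f(x_0)-f(x_1)|\ge t/(2\pi).\tag{14}
$$

Let $A\ge10$ be a polylogarithmic function of $m$, to be fixed in Step 5. Until then, the factors hidden in $\lessapprox$ do not depend on $A$. In Steps 1–5 we assume $k\ge A^2\log^3m$.

Choose $x_0,x_1$ from (14) with $t=r$. Put $\Omega_i=B(x_0,10ir)$ for $1\le i\le i_*=\lceil\log_2m\rceil$, where a cap of radius at least $\pi$ means all of $\mathbb S$. Let $F=\sum_jw_jh_j$ be any readout, and set

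$$
\varepsilon=\|F-f\|_\infty>0,\qquad X_i=\min_{\bar w\in\mathbb R}\Big(\frac1k\sum_{\theta_j\in\Omega_i}|w_j-\bar w|^p\Big)^{1/p}.
$$

None of the events used below depends on $w$. Our goal is to show that $X_1\lessapprox\varepsilon\sqrt{\kappa/k}$.

*Step 1: a crude bound on the weights.* Write $j\sim l$ if $\angle(\theta_j,\theta_l)\le r$. We claim that $j\sim l$ implies $|w_j-w_l|\le2\varepsilon$.

Consider the great subsphere on which $\theta_j\cdot x=\theta_l\cdot x$. At each of its points, count the rows that are strictly closer than this pair. By (3), the count is at most $k-1$ near the midpoint of $\theta_j$ and $\theta_l$, and at least $k$ near the antipode of that midpoint. Almost surely any four rows are affinely independent, so the count changes in unit steps along a generic path in the subsphere. Hence there is a point where the count is $k-1$ and no third row is tied with the pair. Crossing the subsphere there exchanges units $j$ and $l$ and changes nothing else. The claim follows from the continuity of $f$.

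Cover $\Omega_i$ by $\tilde O(1)$ caps of radius $r/4$ centered in $\Omega_i$. Their intersection graph is connected, and by (2) each contains $\asymp k$ rows. Rows in equal or intersecting caps are related by $\sim$. Chaining shows that the weights of the rows in $\Omega_i$ are within $\tilde O(\varepsilon)$ of one another. In particular, $X_i\lessapprox\varepsilon$.

We can also chain the mean weights of these caps. Jensen's inequality bounds the differences between neighboring means, and the deviations within each cap, by sums over related pairs. This gives

$$
X_i^p\lessapprox k^{-2}\sum|w_j-w_l|^p,\tag{15}
$$

where the sum runs over pairs $j\sim l$ with both rows in $B(x_0,(10i+1)r)$.

*Step 2: localization.* Put $\ell=r/A$. Take a maximal $(\ell/2)$-separated subset of $\mathbb S$, and let $\mathcal Z_i$ be its part in $B(x_0,(10i+3)r)$. Then $\#\mathcal Z_i\lessapprox A^D$. For $z\in\mathcal Z_i$, let

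$$
U_z=B(z,2\ell),\qquad I_z=\{j:\theta_j\in\mathcal A_z\}.
$$

The sets $U_z$ have bounded overlap, and (2) gives $\#I_z\lesssim k/A$.

For a pair of distinct rows in (15), the boundaries of $B(\theta_j,r)$ and $B(\theta_l,r)$ meet in a $(D-2)$-sphere of radius $\asymp r$. Every point of this sphere is within $\ell/2$ of some $z\in\mathcal Z_i$, and such a $z$ has $j,l\in I_z$. So there are $\gtrsim A^{D-2}$ points $z$ with $j,l\in I_z$. Consequently, for any real numbers $\xi_z$,

$$
X_i^p\lessapprox\frac1{k^2A^{D-2}}\sum_{z\in\mathcal Z_i}\sum_{j,l\in I_z}|w_j-w_l|^p\lesssim\frac1{kA^{D-1}}\sum_{z\in\mathcal Z_i}\sum_{j\in I_z}|w_j-\xi_z|^p.\tag{16}
$$

*Step 3: independent caps do not cancel.* Put $\rho=\ell/\kappa$ and $K=k\rho/r=k/(A\kappa)\ge1$. Fix a $\rho$-partition. Let $W_z\subset L^2(U_z)$ be spanned by $f$ and the indicators of the cells, so that $\dim W_z\lesssim k$. Write $\|\cdot\|_z$ for the norm of the quotient space $L^2(U_z)/W_z$.

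Draw $m$ further independent rows as a ghost sample. Apply Lemma A.3 to the $2m$ cap indicators in each quotient space, for $z\in\mathcal Z_{i_*}$. Write the resulting squared distances as $\alpha_{jz}^2=t_{jz}\,c_1\ell^{D-1}\rho$.

The span of $W_z$ and the other $2m-1$ indicators is independent of $\theta_j$. Its expected dimension is $O(k)$, because only caps centered within $2r$ of $z$ can meet $U_z$. Lemma A.4 with $s=t\rho$ therefore gives

$$
\Pr(t_{jz}\le t\mid j\in I_z)\lesssim t^D\qquad(0<t\le1).
$$

There are at most $m^2$ pairs $(j,z)$, and $D\ge3$. So with probability $1-O(1/m)$, we have $t_{jz}\ge1/m$ whenever $j\in I_z$. The same tail bound gives $\mathbb E[t_{jz}^{-D}\mathbf 1\{t_{jz}\ge1/m\}\mid j\in I_z]\lesssim\log m$. By Markov's inequality, with probability $1-O(1/\log m)$,

$$
\sum_{z\in\mathcal Z_{i_*}}\sum_{j\in I_z}t_{jz}^{-D}\lessapprox kA^{D-1}.
$$

Apply Hölder's inequality to (16), using the identity $|y|^p=(ty^2)^{D/d}(t^{-D})^{1/d}$. Then apply Lemma A.3. Since $kA^{D-1}\ell^{D-1}\rho=Kr^D$, the result is

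$$
X_i^2\lessapprox\frac1{kA^{D-1}}\sum_{z\in\mathcal Z_i}\sum_{j\in I_z}t_{jz}(w_j-\xi_z)^2\lessapprox\frac1{Kr^D}\sum_{z\in\mathcal Z_i}\Big\|\sum_{j=1}^m(w_j-\xi_z)b_{\theta_j}\Big\|_z^2.\tag{17}
$$

*Step 4: from caps to the code.* Fix $i<i_*$ and let $\bar w$ attain the minimum in $X_{i+1}$. Put $v_j=(w_j-\bar w)\mathbf 1\{\theta_j\in\Omega_{i+1}\}$. Step 1 gives $\|v\|_\infty\lessapprox\varepsilon$, so

$$
\|v\|_p^p=kX_{i+1}^p,\qquad\|v\|_2^2\lessapprox kX_{i+1}^p\,\varepsilon^{2-p}.
$$

Take $a$ and $e$ from Lemma A.5. Let $a_z$ be the mean of $a$ on $U_z$, and choose $\xi_z=\bar w+a_z$.

For $z\in\mathcal Z_i$, only rows in $\Omega_{i+1}$ have $h_j$ or $b_{\theta_j}$ nonzero somewhere on $U_z$. Also $\sum_jb_{\theta_j}=k+Z$. Hence, on $U_z$,

$$
\sum_j(w_j-\xi_z)b_{\theta_j}=F-k\xi_z-e+(a-a_z)Z .
$$

Let $\bar a$ and $\bar Z$ be the averages of $a$ and $Z$ over the cells of the $\rho$-partition. The space $W_z$ contains $f$, the constants, and $(\bar a-a_z)\bar Z$. So, modulo $W_z$, the right side equals

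$$
(F-f)-e+(a-a_z)(Z-\bar Z)+(a-\bar a)\bar Z .
$$

By (3), $|Z-\bar Z|^2\lessapprox K$ and $\bar Z^2\lessapprox k$. We now sum the squared $L^2(U_z)$ norms of the four terms over $z\in\mathcal Z_i$.

- The first sum is $\lessapprox r^D\varepsilon^2$.
- The second is $\lessapprox r^Dk^{-1/2}\|v\|_2^2$.
- The third is $\lessapprox Kr^DX_{i+1}^2/A$, by the first bound in (12) with $t=4\ell$.
- The fourth is $\lessapprox r^D\kappa^{-2}\|v\|_2^2$, by the second bound in (12) with $t=2\rho$.

Substituting into (17) gives

$$
KX_i^2\lessapprox\varepsilon^2+\big(k^{1/2}+k^{1-2/D}\big)X_{i+1}^p\,\varepsilon^{2-p}+\frac KA X_{i+1}^2.\tag{18}
$$

*Step 5: iteration.* Put $Y_i=\sqrt{k/\kappa}\,X_i/\varepsilon$. We have $(k/\kappa)^{p/2}=k^{(D-1)/(D+1)}$. Since $D\ge3$, this is at least $\max(k^{1/2},k^{1-2/D})$. So (18) becomes

$$
Y_i^2\le\Gamma\big(A+AY_{i+1}^p+Y_{i+1}^2/A\big),
$$

where $\Gamma=C\log^Cm$ does not depend on $A$.

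Now fix $A=4\Gamma$. Since $p<2$, Young's inequality gives $Y_i^2\le\Gamma'+Y_{i+1}^2/2$ for some $\Gamma'=\tilde O(1)$. Step 1 gives $Y_{i_*}^2\lessapprox k$. Therefore

$$
Y_1^2\le2\Gamma'+2^{1-i_*}Y_{i_*}^2\lessapprox1,
$$

which is the desired bound $X_1\lessapprox\varepsilon\sqrt{\kappa/k}$.

The units active at $x_0$ or $x_1$ have their rows in $\Omega_1$. If $\bar w$ attains the minimum in $X_1$, Hölder's inequality gives $|F(x)-k\bar w|\le kX_1$ at both points. Hence

$$
\frac r{2\pi}-2\varepsilon\le|F(x_0)-F(x_1)|\le2kX_1\lessapprox\varepsilon\sqrt{k\kappa}.
$$

It follows that $\varepsilon\gtrapprox r(k\kappa)^{-1/2}\asymp\psi(m,k)$.

*Step 6: small $k$.* Suppose $k<A^2\log^3m$, so that $k=\tilde O(1)$. Apply (14) with $t=m^{-1/D}$. By (2), only $\tilde O(1)$ units are ever active on the geodesic from $x_0$ to $x_1$. Almost surely, any two of them tie at most once on it. Every readout therefore takes $\tilde O(1)$ values on this geodesic, while the values of $f$ cover an interval of length $t/(2\pi)$. So $\mathcal E(f)\gtrapprox m^{-1/D}\ge\psi(m,k)$. ∎

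### A.6 Proof of Lemma 5.5

For an integer $J$, choose $J$ well-separated caps of radius $\asymp J^{-1/D}$, with centers $z_1,\dots,z_J$. On the $i$-th cap place a smooth bump $\chi_i$ with $\chi_i(z_i)=1$, $\int\chi_i\,d\sigma=0$ and $\|\chi_i\|_\infty\lesssim1$. A linear combination of two rescaled radial bumps serves, and it gives $\|\sum_i\epsilon_i\chi_i\|_{C^\beta}\lesssim J^{\beta/D}$ whenever all $|\epsilon_i|\le1$. So, for small $c$,

$$
f_\epsilon=1+cJ^{-\beta/D}\sum_i\epsilon_i\chi_i\in\Sigma(\beta,L).
$$

(a) Take $J=N^D$ and let $\epsilon$ range over the coordinate vectors. The resulting densities are $cN^{-\beta}$ apart in $\ell_\infty$. Each sample law has Kullback–Leibler divergence $O(c^2nN^{-2\beta-D})=O(c^2\log J)$ from the uniform one. For small $c$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the claim.

(b) Take $J=8m$ and let $\epsilon$ be uniform on $\{\pm1\}^J$. If $\|F-f_\epsilon\|_\infty<cJ^{-\beta/D}$, then the readout $F-1$ has sign $\epsilon_i$ at each $z_i$. By Sauer's lemma, a space of dimension at most $m$ realizes at most $\sum_{i\le m}\binom Ji\le2^{J-1}$ such sign patterns. So, for any rows, $\mathcal E(f_\epsilon)\ge cJ^{-\beta/D}$ for at least half of the sign vectors. Averaging over the rows gives one fixed $\epsilon$ with the required property. ∎

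### A.7 Proof of Theorem 5.6

Every $F_n\in\mathcal R$ has $\|F_n-f\|_\infty\ge\mathcal E(f)$. Lemma 5.5(b) therefore forces $m^{-\beta/D}=O(N^{-\beta})$, that is, $m=\Omega(N^D)$. In particular, $m\to\infty$.

Let $d\ge4$. If $m\ge N^{\beta D}$, the displayed bound in the theorem is immediate. Otherwise $\log m\asymp\log n$. Applying Theorem 5.4 to one fixed nonconstant $f\in\Sigma(\beta,L)$ then gives $\psi(m,k)=\tilde O(N^{-\beta})$, which is the same bound.

Substituting $k\le m$ gives $m=\tilde\Omega(N^{2\beta D/d})=\tilde\Omega(n^{\gamma_{\rm all}})$. For a local code, substituting $k=O(mN^{-D})$ gives $m=\tilde\Omega(N^{D(2\beta+D-1)/d})$. This is $\tilde\Omega(n^{\gamma_{\rm loc}})$ when $\beta\ge1$. When $\beta\le1$, the claim follows from $m=\Omega(N^D)$. ∎

## B Auxiliary proofs

*Proof of Lemma A.1.* The function $G_\nu$ is an even trigonometric polynomial of degree $\nu$, with $|G_\nu|\le G_\nu(0)=1$. Bernstein's inequality gives $|G_\nu'|\le\nu$ and $|G_\nu''|\le\nu^2$, and hence $1-G_\nu(t)\le\nu^2t^2/2$. This proves the bounds on $G_\nu$ and $G_\nu'$ for $t\le1/\nu$. It also shows that $G_\nu\ge1/2$ there.

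For $1/\nu\le t\le3\pi/4$, put $y=(\sin t)^\gamma G_\nu$. By Szegő (1975, (4.7.11)),

$$
y''+(\omega^2+q)y=0,\qquad\omega=\nu+\gamma,\qquad q=\gamma(1-\gamma)/\sin^2t .
$$

Write $y=E\sin\varphi$ and $y'=\omega E\cos\varphi$, with $E>0$. Then

$$
E'/E=-(q/\omega)\sin\varphi\cos\varphi,\qquad\varphi'=\omega+(q/\omega)\sin^2\varphi .
$$

We have $E(1/\nu)\asymp\nu^{-\gamma}$ and $\int_{1/\nu}^{3\pi/4}|q|\,dt\lesssim\omega$. So $E\asymp\nu^{-\gamma}$ throughout the range, which proves the bounds on $G_\nu$ and $G_\nu'$ there.

The bound on $G_\nu-G_{\nu-1}$ now follows from the normalized form of Szegő's identity (4.7.27),

$$
G_{\nu-1}(t)=\cos t\,G_\nu(t)-\nu^{-1}\sin t\,G_\nu'(t).
$$

For the last assertion we may assume that $\tau$ is small. The set in question then lies in $\{t\ge1/\nu:|\sin\varphi|\le C\tau\}$, and it is empty unless $\nu t_0\ge1$. For $t\ge1/\nu$ we have $|q|\lesssim\omega^2$. Therefore $|\varphi'|\lesssim\omega$ everywhere in this range, and $\varphi'\ge\omega/2$ wherever $|\sin\varphi|\le C\tau$.

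The phase thus comes near $O(\nu t_0)$ multiples of $\pi$. It passes each of them at most once, and spends time $O(\tau/\nu)$ doing so. The total length is $O(\tau t_0)$. ∎
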